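# Quantum nonanalytic eigenvalue transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonalizable matrix $A=V\Lambda V^{-1}$ determines $f(A)=Vf(\Lambda)V^{-1}$ for every function $f$ of a complex variable. We ask how many queries to a block encoding of $A$ are needed when $f$ is not analytic and no spectral gap is promised. One example is conjugating the eigenvalues while keeping the eigenvectors.

We show that the cost is set by the failure of the Cauchy–Riemann equations. Let $f$ be continuously differentiable and nonanalytic on a disk in $\{|z|\le1/2\}$ that contains the spectrum. Let the eigenbasis condition number be at most $\kappa$, where $\kappa\ge2$. For all sufficiently small $\varepsilon$, the worst-case query complexity of block encoding $f(A)$ to accuracy $\varepsilon$ is
$$\Theta\big(\kappa^2\log\kappa\cdot\max|\partial f/\partial\bar z|\,/\,\varepsilon\big),$$
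with universal constants. The normalization factor is five times any known bound on $\|f(A)\|$. The lower bound holds for every $\kappa>1$ and every normalization factor $e^{o(1/\varepsilon)}$.

The algorithm rests on a dimension-free area estimate for the small singular values of $zI-A$. As applications, we show that among continuous functions only analytic ones admit $o(1/\varepsilon)$ queries, and we determine the high-precision cost of a spectral window around a disk without a gap promise.

## 1 Introduction

Many quantum algorithms apply a function to a block-encoded matrix. For Hermitian input, the quantum singular value transformation (QSVT) reduces this task to polynomial approximation on an interval [2], and the approximate degree also gives query lower bounds [3]. Smoother functions are cheaper. For instance, a window with transition width $\delta$ costs $O(\delta^{-1}\log(1/\varepsilon))$ queries, wherever the eigenvalues lie.

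For non-normal input with complex spectrum, the available methods require analyticity. They include Faber expansions [4], contour integration [5, 6], and combinations of Hermitian problems [7, 8], and their normalization factors have recently been tightened [9]. Dalzell and Su [1] treat the oblique eigenprojection, which corresponds to a discontinuous indicator function. They assume a spectral gap, so the indicator is still analytic near the spectrum. They ask whether a window can be implemented without this promise, and whether other nonanalytic functions are accessible.

We start from a more elementary question, which does not appear to have been asked: *how hard is it to conjugate the eigenvalues?* Following Nevanlinna [10], write $A^{\mathrm c}=V\bar\Lambda V^{-1}$. The function $\bar z$ is as smooth as possible, and for normal $A$ a single query gives $A^{\mathrm c}=A^\dagger$. One might therefore expect a mild dependence on the precision when $V$ is well conditioned.

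In this work, we show that conjugation needs $\Omega(1/\varepsilon)$ queries even for nearly normal $2\times2$ matrices, and we determine the cost of a general function. Write $\bar\partial=\partial/\partial\bar z$. Let $\mathcal K\subseteq\{|z|\le1/2\}$ be a closed disk, and let $f$ be continuously differentiable near $\mathcal K$ and nonanalytic in its interior. Consider inputs with spectrum in $\mathcal K$ and $\|V\|\|V^{-1}\|\le\kappa$, where $\kappa\ge2$. Once $\varepsilon$ is below a threshold depending on $f,\mathcal K,\kappa$, the query complexity is
$$\Theta\Big(\frac{\kappa^2\log\kappa}{\varepsilon}\,\max_{\mathcal K}|\bar\partial f|\Big).\tag{1}$$
This is Theorem 3. The bounds match in all three parameters, including the logarithm, and do not depend on the dimension. Neither $\partial f/\partial z$ nor any higher derivative affects the leading order. To our knowledge, no algorithm for general nonanalytic functions was previously known in this setting.

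Our starting point is the Cauchy–Pompeiu formula, which underlies the Dyn'kin–Helffer–Sjöstrand calculus [11] and which Nevanlinna used to define nonanalytic matrix functions [10]. Singular value thresholding of $zI-A$ has been used in quantum eigenvalue estimation [12]. The area of the pseudospectrum was related to eigenvalue condition numbers in [13], and our area estimate is an operator-valued counterpart that holds at every scale. The nested amplification follows the pattern of [14], and the lower bound uses the polynomial method [15].

The closest obstructions come from operator theory. Niemiec [16] showed that $A\mapsto f(A)$ is continuous on the diagonalizable matrices of a fixed size at least three only for analytic $f$. That result places no bound on $\kappa$. Commutator Lipschitz functions must be complex differentiable [17], and Aleksandrov and Peller [18] found a logarithmic loss in commutator estimates for $\bar z$. The Toeplitz matrices in our lower bound are modeled on their work. These results concern continuity rather than approximation or query complexity.

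## 2 Area integral of the resolvent

Let $\mathcal D_\kappa(\mathcal K)$ be the set of matrices $A=V\Lambda V^{-1}$, of any size, with $\|A\|\le1$, spectrum in $\mathcal K$, and $\|V\|\|V^{-1}\|\le\kappa$. We access $A$ through a unitary $O_A$ with $(\langle0|\otimes I)O_A(|0\rangle\otimes I)=A$. A query is a call to $O_A$ or $O_A^\dagger$, possibly controlled.

A circuit $U$ block encodes $f(A)$ with normalization factor $\alpha$ and accuracy $\varepsilon$ if
$$\big\|\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)-f(A)\big\|\le\varepsilon$$
for every promised $A$ and every choice of $O_A$. The other gates may depend on the sizes of the registers, and we do not count them.

Put $X_z=zI-A$. For continuous, compactly supported $f$ with bounded distributional derivative $\bar\partial f$, the Cauchy–Pompeiu formula at each eigenvalue gives
$$f(A)=-\frac1\pi\int_{\mathbb C}\bar\partial f(z)\,X_z^{-1}\,d^2z.\tag{2}$$
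Unlike a contour, the domain of integration runs through the spectrum. With $n$ queries, QSVT can invert $X_z$ only on singular values above roughly $1/n$. We must therefore control the contribution of the smaller ones.

Let $P_z(s)$ project onto the right singular vectors of $X_z$ with singular value at most $s$. This projector may be nonzero throughout the spectral region, so its norm is of no use. However, a fixed vector cannot overlap it for many values of $z$:
$$\frac1\pi\int_{\mathbb C}P_z(s)\,d^2z\preceq16\,w_\kappa s^2I,\qquad w_\kappa=\kappa^2\log(5\kappa).\tag{3}$$
It follows that a degree-$O(n)$ polynomial in $A$ and $A^\dagger$ approximates $f(A)$ with error $O(w_\kappa\|\bar\partial f\|_\infty/n)$. See Appendix A.

## 3 Multiscale amplification of the area integral

A direct linear combination of the truncated resolvents has a normalization factor of order $n$. Amplifying it afterwards would raise the cost to about $n^2$.

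We instead split the truncated inverse across a constant number of singular value scales. Each piece factors exactly through the filters of the coarser scales. By (3), those filters have small norm when applied to a uniform superposition over $z$, so they can be amplified in advance. The finest scale is never amplified, which keeps the total cost at $O(n)$ with no logarithmic overhead. The algorithm is Theorem 1 in Appendix B, which gives a bound for every $\varepsilon>0$.

## 4 Query lower bound

The obstruction is already visible in the family
$$A(x)=\begin{bmatrix}x+ih&h\\0&0\end{bmatrix},\qquad \langle1|A(x)^{\mathrm c}|2\rangle=h\,\frac{x-ih}{x+ih}.$$
The eigenbasis condition number is at most $1+\sqrt2$ for all real $x$. The displayed entry has modulus $h$ everywhere, yet its phase turns by a right angle between $x=0$ and $x=h$. Take $h$ to be a large multiple of $\varepsilon$. By Bernstein's inequality, a polynomial that follows this entry on a fixed interval has degree $\Omega(1/\varepsilon)$.

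Reaching $\kappa^2\log\kappa$ takes three more ingredients. A $3\times3$ matrix provides a quantity that varies on a short scale while its eigenvalues stay well separated. A Toeplitz matrix on the Gaussian integers contributes the factor $\log\kappa$. A rank-two change of basis then contributes $\kappa^2$. These are arranged so that their condition numbers do not multiply. See Theorem 2 in Appendix C.

## 5 Applications

Formal statements and proofs are in Appendix D.

### 5.1 A dichotomy in the precision

Fix $\kappa>1$ and a continuous function on an open subset of $\{|z|<1/2\}$. If the function is analytic, contour integration costs $O(\log(1/\varepsilon))$ queries for spectra in any compact subset. Otherwise some compact subset requires $\Omega(1/\varepsilon)$ queries. No intermediate rate occurs, in contrast with the Hermitian case.

### 5.2 Spectral windows without a gap

Consider a window that equals one on a target region and vanishes at distance $\delta$ from it. It agrees with the oblique eigenprojection whenever the transition band contains no eigenvalue.

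We block encode such a window for every diagonalizable input, at a cost depending only on $\delta$, $\kappa$ and $\varepsilon$. For a disk, $\kappa\ge2$ and small $\varepsilon$, the optimal cost is $\Theta(\kappa^2\log\kappa/(\delta\varepsilon))$, even if the window is redesigned for each $\varepsilon$. This answers the window question of [1] for diagonalizable matrices. The gap promise can be dropped, but the polylogarithmic dependence on $1/\varepsilon$ is then lost.

### 5.3 Frequencies and decay rates

Under the hypotheses of (1), conjugating the eigenvalues costs $\Theta(\kappa^2\log\kappa/\varepsilon)$ queries. So does extracting their real or imaginary parts. Evolving for time $t$ with the same modes and frequencies but no damping corresponds to $f(z)=e^{-it\operatorname{Re}z}$, and costs $\Theta(t\kappa^2\log\kappa/\varepsilon)$. A similar lower bound holds if one only wants the normalized state proportional to $f(A)v$.

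## 6 Discussion

For diagonalizable matrices, the high-precision cost of a nonanalytic function is governed by the single quantity $\max|\bar\partial f|$.

Several cases remain open. As $\kappa\to1$, our lower bound vanishes like $\kappa-1$ while our upper bound does not. The lower bound is asymptotic in $\varepsilon$, and we have not determined the complexity at constant precision. Our window lower bound concerns outputs close to $f(A)$ for some $f$ chosen independently of $A$. It does not cover filters that may act arbitrarily on the eigenvectors in the transition band. Finally, matrices with nontrivial Jordan blocks lie outside our setting.

## Appendix A. Area estimate and polynomial approximation

Write $|X|=(X^\dagger X)^{1/2}$. Let $P_z(s)$ and $Q_z(s)$ be the spectral projectors of $|X_z|$ and $|X_z^\dagger|$ onto $[0,s]$.

**Lemma 1 (Area estimate).** *If $A=V\Lambda V^{-1}$ with $\|V\|\|V^{-1}\|\le\kappa$, then (3) holds for all $s>0$, both for $P_z(s)$ and for $Q_z(s)$.*

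*Proof.* Fix $s$, and let $\|\cdot\|_2$ denote the $L^2(d^2z)$ norm of a vector-valued function. Let $a$ be the least number such that $\|P_zu\|_2\le a$ and $\|Q_zu\|_2\le a$ for all unit vectors $u$. It is finite, since both projectors vanish for $|z|>\|A\|+s$.

Put $D=zI-\Lambda$ and $r=\pi\kappa s$. Since $X_z^\dagger=V^{-\dagger}D^\dagger V^\dagger$, we have $u=u_1+X_z^\dagger u_2$, where
$$u_1=V^{-\dagger}\frac{r^2}{r^2+|D|^2}V^\dagger u,\qquad u_2=V^{-\dagger}\frac{D}{r^2+|D|^2}V^\dagger u.$$

We first bound the contribution of $u_1$. A unit vector $x$ in the range of $P_z$ satisfies
$$s^2\|V^{-1}x\|^2+\|DV^{-1}x\|^2=s^2\|V^{-1}x\|^2+\|V^{-1}X_zx\|^2\le2s^2\|V^{-1}\|^2.$$
Taking adjoints gives $\|P_zV^{-\dagger}(s^2+|D|^2)^{1/2}\|\le\sqrt2\,s\|V^{-1}\|$. We now integrate each coordinate of $V^\dagger u$ separately:
$$\|P_zu_1\|_2^2\le2s^2\kappa^2\,\pi\int_0^\infty\frac{r^4\,dt}{(s^2+t)(r^2+t)^2}\le2\pi s^2\kappa^2\Big(\log(1+\pi^2\kappa^2)+\frac12\Big)\le4\pi w_\kappa s^2.$$
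The middle step splits the integral at $t=r^2$.

For $u_2$, let $\xi$ be a complex Gaussian with mean zero and $\mathbb E|\xi|^2=1$, so that $e^{-t|\zeta|^2}=\mathbb E\,e^{\sqrt t(\zeta\bar\xi-\bar\zeta\xi)}$. Differentiating in $\bar\zeta$ and integrating in $t$ gives
$$\frac{\zeta}{r^2+|\zeta|^2}=\int_0^\infty\frac{e^{-tr^2}}{\sqrt t}\;\mathbb E\big[\xi\,e^{\sqrt t(\zeta\bar\xi-\bar\zeta\xi)}\big]\,dt.$$
This is a superposition of unimodular characters $e$ of $(\mathbb C,+)$, with total weight $\pi/(2r)$. Each character satisfies $e(D)=e(z)e(-\Lambda)$. The vector $V^{-\dagger}e(-\Lambda)V^\dagger u$ does not depend on $z$ and has norm at most $\kappa$. Minkowski's inequality therefore gives $\|Q_zu_2\|_2\le\pi\kappa a/(2r)$. As $P_zX_z^\dagger=X_z^\dagger Q_z$,
$$\|P_zX_z^\dagger u_2\|_2\le s\|Q_zu_2\|_2\le a/2.$$

The same argument for $A^\dagger$ bounds $\|Q_zu\|_2$. Hence $a\le\sqrt{4\pi w_\kappa}\,s+a/2$, which gives $a^2\le16\pi w_\kappa s^2$. ∎

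For an odd polynomial $q(s)=s\tilde q(s^2)$, write $q\langle X\rangle=\tilde q(X^\dagger X)X^\dagger$. This is the singular value transformation of $X^\dagger$ by $q$. Let $\mathcal S$ be the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le2$. For $\|A\|\le1$ and $z\in\mathcal S$ we have $\|X_z\|\le|z|+1<4$.

**Proposition 2 (Polynomial approximation).** *Let $A\in\mathcal D_\kappa(\mathbb C)$, and let $f$ be continuous and supported in $\mathcal S$, with $\|\bar\partial f\|_\infty\le\beta$. Let $\Phi$ be an even real polynomial with $\Phi(0)^2=1$ and $|\Phi(s)|\le\min(1,\eta/s)$ on $(0,4]$. Put $q=(1-\Phi^2)/s$ and*
$$F=-\frac1\pi\int_{\mathcal S}\bar\partial f(z)\,q\langle X_z\rangle\,d^2z.$$
*Then $\|F-f(A)\|\le64\beta w_\kappa\eta$. If $|\bar\partial f|\le\beta'$ within distance $d$ of the spectrum, then*
$$\|F-f(A)\|\le64\beta'w_\kappa\eta+6\beta\eta^2(\kappa/d)^3.$$

*Proof.* Off the spectrum, $X_z^{-1}-q\langle X_z\rangle=\Phi(|X_z|)^2X_z^{-1}$. Put $h(s)=\min(1/s,\eta^2/s^3)$. The singular value decomposition and the Cauchy–Schwarz inequality give, for unit vectors $u,v$,
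$$\big|\langle u|\Phi(|X_z|)^2X_z^{-1}|v\rangle\big|\le\langle u|h(|X_z|)|u\rangle^{1/2}\langle v|h(|X_z^\dagger|)|v\rangle^{1/2}.$$
Since $h(|X_z|)=\int_0^\infty(-h'(s))P_z(s)\,ds$, Lemma 1 yields
$$\frac1\pi\int h(|X_z|)\,d^2z\preceq16w_\kappa\int_0^\infty(-h'(s))s^2\,ds\;I=64w_\kappa\eta I.$$
The same holds for $X_z^\dagger$. The first claim follows from (2) and Cauchy–Schwarz in $z$.

For the second claim, apply this argument within distance $d$ of the spectrum. Elsewhere $\|X_z^{-1}\|\le\kappa/d$, so $\|\Phi(|X_z|)^2X_z^{-1}\|\le\eta^2(\kappa/d)^3$, and $\mathcal S$ has area $16$. ∎

## Appendix B. Block encoding of the area integral

We use three standard facts from [2], which also apply to rectangular blocks.

1. Normalization factors multiply under products and add under sums.
2. A real polynomial of definite parity and degree $d$, bounded by one on $[-1,1]$, can be applied exactly to the singular values of a block with $d$ queries.
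3. Given a block encoding of $B/\alpha_1$ with $2\|B\|\le\alpha_2\le\alpha_1$, one can block encode $B$ with normalization factor $\alpha_2$ and accuracy $\varepsilon'\alpha_2$, using $O\big(\frac{\alpha_1}{\alpha_2}\log\frac{\alpha_1}{\alpha_2\varepsilon'}\big)$ queries.

**Theorem 1 (Nonanalytic eigenvalue transformation).** *Fix $\gamma>0$. Let $f$ be continuous and supported in $\mathcal S$, with $\|\bar\partial f\|_\infty\le\beta$. Suppose $A\in\mathcal D_\kappa(\mathbb C)$ and $\|f(A)\|\le\alpha$. For every $\varepsilon>0$, one can block encode $f(A)$ with normalization factor $5\alpha$ and accuracy $\varepsilon$ using*
$$O_\gamma\Big(\frac{\beta w_\kappa}{\varepsilon}+\Big(\frac{\beta w_\kappa}{\alpha}\Big)^{1+\gamma}\Big)$$
*queries. If moreover $|\bar\partial f|\le\beta'$ within distance $d$ of the spectrum, where $\beta',d>0$, then $O(\beta'w_\kappa/\varepsilon)$ queries suffice for all $\varepsilon$ below a threshold depending on $\beta,\beta',d,\kappa,\alpha$.*

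*Proof.* The scalar form of (2) gives $|f|\le5\beta$. We may therefore assume $\alpha\le5\kappa\beta$, so that $\beta w_\kappa/\alpha=\Omega(1)$.

Fix an integer $J$ with $(1+\gamma)(1-5/(J+1))\ge1$. Let $m$ be an odd integer exceeding a large constant that depends on $J$. Set
$$n_k=m^k\quad(0\le k<J),\qquad n_J=n=m^{J+1}.$$

*Polynomials.* For odd $j$, let $C_j$ be the Chebyshev polynomial of the first kind, and define
$$\phi_j(s)=\frac{4C_j(s/4)}{js},\qquad r_j(s)=\frac{1-\phi_j(s)^2}{s}.$$
Then $\phi_j$ is even, $\phi_j(0)^2=1$, and $|\phi_j(s)|\le\min(1,4/(j|s|))$ on $[-4,4]$. Also $|r_j|\le j$ on $[-4,4]$. This is immediate for $|s|\ge1/j$. For $|s|\le1/j$ it follows from Bernstein's inequality $|(\phi_j^2)'|\le2j/\sqrt{16-s^2}$.

Put $\Phi_k=\phi_{n_0}\cdots\phi_{n_k}$ and $q_k=(1-\Phi_k^2)/s$. Then $\Phi_0=1$, $q_0=0$, and
$$q_k=q_{k-1}+\Phi_{k-1}\,r_{n_k}\,\Phi_{k-1}.$$

*Operators.* Divide $\mathcal S$ into $n^5\times n^5$ equal cells, labeled by their centers $z$. Let $g_z$ be the mean of $\bar\partial f$ on a cell, and let $|+\rangle$ be the uniform superposition of the labels. Define
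$$\mathcal X=\sum_z|z\rangle\langle z|\otimes X_z,\qquad\mathcal G=-\frac{16}\pi\sum_zg_z|z\rangle\langle z|\otimes I.$$
One query block encodes $\mathcal X/4$. The operator $\mathcal G$ needs no queries and has normalization factor $16\beta/\pi$. Set
$$L_k=\Phi_k(|\mathcal X|)(|+\rangle\otimes I),\qquad R_k=\Phi_k(|\mathcal X^\dagger|)(|+\rangle\otimes I),$$
$$F_k=(\langle+|\otimes I)\,\mathcal G\,q_k\langle\mathcal X\rangle\,(|+\rangle\otimes I).$$
These satisfy the exact recursion
$$L_k=\phi_{n_k}(|\mathcal X|)L_{k-1},\quad R_k=\phi_{n_k}(|\mathcal X^\dagger|)R_{k-1},\quad F_k=F_{k-1}+L_{k-1}^\dagger\mathcal G\,r_{n_k}\langle\mathcal X\rangle R_{k-1}.\tag{4}$$

*Norms.* The matrices $\Phi_k(|X_z|)^2$ and $q_k\langle X_z\rangle$ are polynomials in $\operatorname{Re}z,\operatorname{Im}z$ of degree at most $4n$, bounded by $2n$ on $\mathcal S$. By Markov's inequality they vary by $O(n^{-2})$ on each cell. Proposition 2 with $\eta=4/n_k$ thus gives
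$$\|F_k-f(A)\|\le256\beta w_\kappa/n_k+O(\beta n^{-2}).\tag{5}$$
Next,
$$\Phi_k(|X_z|)^2\preceq\frac{\eta^2}{16}I+\int_\eta^4\frac{2\eta^2}{s^3}P_z(s)\,ds.$$
Averaging over $\mathcal S$ and applying Lemma 1 gives $\|L_k\|^2\le(1+32\pi w_\kappa\log n_k)/n_k^2+O(n^{-2})$, and likewise for $R_k$. With $b$ a large constant multiple of $w_\kappa\log n$, we conclude that
$$\|L_k\|,\|R_k\|\le\sqrt b/n_k,\qquad\|F_k\|\le\alpha+\beta b/n_k.$$

*Levels $k<J$.* We block encode $L_k,R_k$ with normalization factor $\ell_k$ and $F_k$ with normalization factor $\alpha_k$, where
$$\ell_k=4\sqrt b/n_k,\qquad\alpha_k=4\alpha+100\beta bm^2/n_k.$$
Each factor is at least four times the corresponding norm. Level zero needs no queries.

Given level $k-1$, recursion (4) produces $L_k,R_k$ with factor $\ell_{k-1}=m\ell_k$. It produces $F_k$ with factor
$$\alpha_{k-1}+\tfrac{16}\pi\beta n_k\ell_{k-1}^2\le(m+1)\alpha_k.$$
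We amplify all three by fact 3, with $\varepsilon'=n^{-4}$.

Let $e_k$ be the largest error at level $k$, measured relative to $\ell_k$ or $\alpha_k$. Before amplification the relative errors are at most $2me_{k-1}$, so $e_k\le2me_{k-1}+n^{-4}$. By induction $e_k\le(4m)^kn^{-4}\le n^{-2}$. In particular, the norm hypothesis of fact 3 also holds for the approximate blocks.

The query cost of level $k$ satisfies $T_k\le Cm\log n\,(T_{k-1}+n_k)$ for a universal $C$. Hence $T_k\le(2C\log n)^km^{k+1}$, and
$$T_{J-1}\le(2C\log n)^{J-1}n/m\le n.$$

*Last level.* Form $F_J$ by (4) without amplification. This takes at most $3T_{J-1}+2n\le5n$ queries. Since $n_{J-1}=n/m^2$ and $\log n\le m$, the normalization factor is at most
$$4\alpha+200\beta bm^4/n=4\alpha+O\big(\beta w_\kappa\,n^{-1+5/(J+1)}\big).$$
This is at most $5\alpha$ once $n$ exceeds a constant multiple of $(\beta w_\kappa/\alpha)^{1+\gamma}$.

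The implementation error is $O(\alpha n^{-2})=O(\kappa\beta n^{-2})$. Together with (5), the total error is $O(\beta w_\kappa/n)$. Rounding $n$ up to the form $m^{J+1}$ costs a constant factor, which proves the first claim.

For the second claim, take $\gamma=1$ and use the second bound of Proposition 2. The total error is then $256\beta'w_\kappa/n$ plus terms of order $n^{-2}$. ∎

## Appendix C. Hard instances and the lower bound

### C.1 Hard pencils

**Definition 1.** A *$\kappa$-hard pencil of amplitude $M>0$* consists of matrices $Z(x)=Z_0+xE$, for $x\in\mathbb R$, with $\|E\|\le2$, and orthonormal vectors $u,v$, such that:

1. Every $Z(x)$ is diagonalizable with eigenbasis condition number at most $\kappa$.
2. There is a constant $C_Z$, independent of $x$, such that $|\langle u|g(Z(x))|v\rangle|\le C_Z\tau$ whenever $g$ is $\tau$-Lipschitz on the spectrum of $Z(x)$.
3. The function $\omega(x)=\langle u|Z(x)^{\mathrm c}|v\rangle$ satisfies $\sup|\omega|\le M$ and $|\omega(0)-\omega(1)|\ge M/6$.

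Property 2 with $g(z)=z$ implies $\langle u|E|v\rangle=0$. We need two lemmas before constructing such pencils.

**Lemma 3 (A three-dimensional switch).** *For $R\ge1$, real $x$, and $\varphi=e^{i\pi/4}$, let*
$$G(x)=\begin{bmatrix}\varphi x&R^2&0\\x+i&-\varphi x&1\\0&0&0\end{bmatrix}.$$
*Its eigenvalues are $\lambda_0=0$ and $\lambda_\pm=\pm\lambda$, with $|\lambda|\ge R$. Uniformly in $x$, its eigenprojections satisfy*
$$\|\Pi_0\|=O(1),\qquad\|\Pi_\pm\|=O(R),\qquad\|\Pi_ke_3\|=O(1)\quad(k\in\{0,+,-\}).$$
*Moreover, $e_1^T\Pi_0e_3=\sigma(x)$ and $e_1^T\Pi_\pm e_3=-\sigma(x)/2$, where $|\sigma(0)|=1$ and $|\sigma(x)|\le(1+x^2)^{-1/2}$.*

*Proof.* The leading $2\times2$ block $B$ satisfies $B^2=\lambda^2I$ with $\lambda^2=R^2x+i(x^2+R^2)$. Thus $|\lambda|^2\ge x^2+R^2$ and $|\lambda|^2\ge R^2|x+i|$. Also $\|B\|\le R^2+2|x|\le(R+2)|\lambda|$.

Put $\pi_\pm=(I\pm B/\lambda)/2$ and $y=-B^{-1}e_2=(-R^2,\varphi x)^T/\lambda^2$, so that $\|y\|\le1$. Then
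$$\Pi_0=\begin{bmatrix}0&y\\0&1\end{bmatrix},\qquad\Pi_\pm=\begin{bmatrix}\pi_\pm&-\pi_\pm y\\0&0\end{bmatrix},\qquad\pi_\pm y=\frac{y\mp e_2/\lambda}{2}.$$
All claims follow, with $\sigma=-R^2/\lambda^2$. ∎

For a Gaussian integer $m=m_1+im_2$, write $|m|_\infty=\max(|m_1|,|m_2|)$. Fix an integer $K\ge2$. Let $c(m)=\bar m^{-2}$ for $0<|m|_\infty\le K$, and let $c(m)=0$ otherwise. Note that $c(im)=-c(m)$. The *symbol* of a finitely supported sequence $a$ is $\hat a(\xi)=\sum_ma(m)e^{i(m_1\xi_1+m_2\xi_2)}$.

**Lemma 4 (Lattice sums).** *We have $\|\hat c\|_\infty=O(1)$ uniformly in $K$. For $|\lambda|\ge4K$, the symbol of $c(m)/(m+\lambda)$ is $O(1/K)$ uniformly.*

*Proof.* By symmetry, $\hat c(0)=0$, and for $\xi\ne0$ we may assume $\pi\ge|\xi_1|\ge|\xi_2|$. Put $\ell=1/|\xi_1|$.

The coefficients with $|m|_\infty\le\ell$ sum to zero. Their contribution is therefore $O(|\xi_1|\sum_{0<|m|_\infty\le\ell}|m|^{-1})=O(1)$.

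In each row $m_2$, the remaining points form at most two intervals. On these, $c$ has supremum and total variation $O(\max(\ell,|m_2|)^{-2})$. Partial sums of $e^{im_1\xi_1}$ are at most $\pi\ell$ in modulus. By summation by parts, the row contributes $O(\ell\max(\ell,|m_2|)^{-2})$, and these bounds sum to $O(1)$.

For the second claim, expand $1/(m+\lambda)=\sum_{j\ge0}(-m)^j/\lambda^{j+1}$. By Bernstein's inequality, each multiplication of the coefficients by $m$ increases the supremum of the symbol by a factor at most $2K$. The symbol is thus bounded by $\|\hat c\|_\infty/(|\lambda|-2K)$. ∎

**Proposition 5 (Existence of hard pencils).** *There is a universal $c_0>0$ such that, for every $\kappa>1$, there is a $\kappa$-hard pencil of amplitude $M\ge c_0\kappa^2\log\kappa$.*

*Proof.* Write $g[\mu,\nu]=(g(\mu)-g(\nu))/(\mu-\nu)$.

*Bounded $\kappa$.* Take $u=e_1$, $v=e_2$, and
$$Z(x)=\begin{bmatrix}x+i&M\\0&0\end{bmatrix},\qquad M=\frac{\kappa-1/\kappa}2\ge\log\kappa.$$
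The matrix of unit eigenvectors has condition number $t+\sqrt{1+t^2}\le\kappa$, where $t=M/|x+i|$. Also $\langle u|g(Z)|v\rangle=Mg[x+i,0]$, so $\omega(0)=-M$ and $\omega(1)=-iM$. This proves the claim for $\kappa$ below any fixed constant. It remains to construct, for each large $K$, an $O(K)$-hard pencil of amplitude at least $K^2\log K$.

*Construction.* Put $R=4K$ and $H=K^3$. Let $\mu,\nu$ range over the Gaussian integers with both coordinates in $\{1,\dots,H\}$. Let $N=\operatorname{diag}(\mu)$, let $C_{\mu\nu}=c(\nu-\mu)$, and let $\chi$ be the unit vector with all entries $1/H$. Define
$$\tilde Z(x)=\begin{bmatrix}N&C\otimes e_1^T\\0&N'\end{bmatrix},\qquad N'=N\otimes I+I\otimes G(x).$$
Take $u=(\chi,0)$ and $v=(0,\chi\otimes e_3)$, and set
$$\Delta=\Delta_1\oplus\Delta_2=I+(R-1)uu^\dagger+(R^{-1}-1)vv^\dagger,\qquad Z(x)=\Delta\tilde Z(x)\Delta^{-1}.$$
The coefficient $E$ of $x$ in $\tilde Z$ has norm at most $2$. Both $E$ and $E^\dagger$ annihilate $u$ and $v$, so $E$ is also the coefficient of $x$ in $Z$.

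*Property 1.* For $k\in\{0,+,-\}$, let
$$(Y_k)_{\mu\nu}=\frac{c(\nu-\mu)}{\nu-\mu+\lambda_k},$$
read as zero when the numerator vanishes. A Toeplitz matrix has norm at most the supremum of its symbol. Hence $\|Y_\pm\|=O(1/R)$ by Lemma 4, while $\|Y_0\|\le\sum_{m\ne0}|m|^{-3}=O(1)$.

The sequence $c(m)/m$ is odd. So $Y_0\chi$ and $Y_0^\dagger\chi$ vanish except at the $O(KH)$ sites within distance $K$ of the boundary, where their entries are $O(1/H)$. Their norms are $O(\sqrt{K/H})=O(1/R)$. Altogether, for each $k$,
$$\|Y_k\|\|\Pi_k\|=O(1),\qquad\|Y_k\chi\|,\ \|Y_k^\dagger\chi\|=O(1/R).\tag{6}$$

Put $Y=\sum_kY_k\otimes e_1^T\Pi_k$. Since $Y_k(N+\lambda_k)-NY_k=C$, we have $YN'-NY=C\otimes e_1^T$. Therefore
$$\tilde Z=\begin{bmatrix}I&Y\\0&I\end{bmatrix}\begin{bmatrix}N&0\\0&N'\end{bmatrix}\begin{bmatrix}I&-Y\\0&I\end{bmatrix}.\tag{7}$$

Let $W$ have the unit eigenvectors of $G(x)$ as its columns. Row $k$ of $W^{-1}$ has norm $\|\Pi_k\|$, and its third entry has modulus $\|\Pi_ke_3\|$. Thus $\|W\|\le\sqrt3$, $\|\Pi_kW\|=1$, $\|W^{-1}\|=O(R)$, and $\|W^{-1}e_3\|=O(1)$. An eigenvector matrix of $Z(x)$ and its inverse are
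$$V=\begin{bmatrix}\Delta_1/R&\Delta_1Y(I\otimes W)\\0&\Delta_2(I\otimes W)\end{bmatrix},\qquad V^{-1}=\begin{bmatrix}R\Delta_1^{-1}&-RY\Delta_2^{-1}\\0&(I\otimes W^{-1})\Delta_2^{-1}\end{bmatrix}.$$
The operators $\Delta_1/R$, $\Delta_1^{-1}$ and $\Delta_2$ are contractions. By (6) and Lemma 3,
$$\begin{aligned}
\|\Delta_1Y(I\otimes W)\|&\le\sum_k\big(\|Y_k\|+R\|Y_k^\dagger\chi\|\big)=O(1),\\
\|Y\Delta_2^{-1}\|&\le\sum_k\big(\|Y_k\|\|\Pi_k\|+R\|Y_k\chi\|\|\Pi_ke_3\|\big)=O(1),\\
\|(I\otimes W^{-1})\Delta_2^{-1}\|&\le\|W^{-1}\|+R\|W^{-1}e_3\|=O(R).
\end{aligned}$$
Hence $\|V\|\|V^{-1}\|=O(K)$, uniformly in $x$.

*Property 2.* By (7), the upper right block of $g(\tilde Z)$ is $Yg(N')-g(N)Y$. Since $u^\dagger\Delta=Ru^\dagger$ and $\Delta^{-1}v=Rv$,
$$\langle u|g(Z)|v\rangle=\frac{R^2}{H^2}\sum_k(e_1^T\Pi_ke_3)\sum_{\mu,\nu}c(\nu-\mu)\,g[\nu+\lambda_k,\mu].$$
Property 2 follows with $C_Z=2R^2\sum_m|c(m)|$.

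*Property 3.* Take $g(z)=\bar z$ and put $t(m)=(1-|m_1|/H)(1-|m_2|/H)$. Then
$$\omega(x)=R^2\sigma(x)\Big(\Sigma_0-\frac{\Sigma_++\Sigma_-}2\Big),\qquad\Sigma_k=\sum_{0<|m|_\infty\le K}t(m)c(m)\frac{\overline{m+\lambda_k}}{m+\lambda_k}.$$
There are $8j$ points with $|m|_\infty=j$, and $t\ge1/4$ in this sum. So $\Sigma_0=\sum t(m)/|m|^2\ge\log K$, and $\Sigma_0$ does not depend on $x$.

The symmetry $m\mapsto im$ gives $\sum t(m)c(m)=0$. In addition,
$$\Big|\frac{\overline{m+\lambda_\pm}}{m+\lambda_\pm}-\frac{\bar\lambda_\pm}{\lambda_\pm}\Big|\le\frac{2|m|}{|m+\lambda_\pm|}\le\frac{|m|}K.$$
Hence $|\Sigma_\pm|\le K^{-1}\sum|m|^{-1}\le8$.

Set $M=R^2(\Sigma_0+8)\ge K^2\log K$. Then $|\omega(x)|\le M/\sqrt{1+x^2}$ for all $x$. For large $K$ we also have $|\omega(0)|\ge R^2(\Sigma_0-8)\ge0.9M$. Thus $|\omega(0)-\omega(1)|\ge(0.9-1/\sqrt2)M\ge M/6$. ∎

### C.2 From pencils to queries

**Lemma 6 (Degree bound).** *Let $\omega$ satisfy property 3, and fix $0<\rho<1$. Along a sequence $h\to0^+$, let $q_h$ be trigonometric polynomials of degree at most $T_h$, with $\|q_h\|_\infty\le e^{o(1/h)}$ and*
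$$\Big|q_h(\theta)-\frac1M\,\omega\Big(\frac{\sin\theta}{8h}\Big)\Big|\le\frac1{50}\qquad(|\theta|\le\rho).$$
*Then $\liminf hT_h\ge1/128$.*

*Proof.* Choose integers $k=o(1/h)$ with $\cos^{2k}(\rho/2)\|q_h\|_\infty\le1$. The trigonometric polynomial $\tilde q(\theta)=q_h(\theta)\cos^{2k}(\theta/2)$ has degree at most $T_h+k$ and is bounded by $2$ everywhere.

At $\theta_1=\arcsin(8h)$, the cosine factor tends to one. So for small $h$,
$$|\tilde q(\theta_1)-\tilde q(0)|\ge\tfrac16-\tfrac2{50}-o(1)\ge\tfrac18.$$
Bernstein's inequality bounds the left side by $2(T_h+k)\theta_1$. ∎

In the next theorem, $\|\bar\partial f\|_{L^\infty(\mathcal U)}$ is infinite if the distribution $\bar\partial f$ is not a bounded function.

**Theorem 2 (Query lower bound).** *Let $\kappa>1$, and let $\mathcal U\subseteq\{|z|<1/2\}$ be open. Let $\varepsilon_j\to0^+$, and let continuous functions $f_j$ converge to $f$ as distributions on $\mathcal U$. Suppose $T_j$ queries suffice to block encode $f_j(A)$ on $\mathcal D_\kappa(\mathcal U)$, with accuracy $\varepsilon_j$ and normalization factor $\alpha_j\le e^{o(1/\varepsilon_j)}$. Then, for a universal $c_1>0$,*
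$$\liminf_{j\to\infty}\varepsilon_jT_j\ge c_1\,\kappa^2\log\kappa\;\|\bar\partial f\|_{L^\infty(\mathcal U)}.$$

*Proof.* Take the pencil of Proposition 5. Let $\varrho$ be a smooth probability density supported in $\{|\zeta|\le r\}$, and let the closed disk of radius $r$ about $z_0$ lie in $\mathcal U$. Put
$$a=\partial(f*\varrho)(z_0),\qquad b=\bar\partial(f*\varrho)(z_0).$$
The supremum of $|b|$ over all these choices equals $\|\bar\partial f\|_{L^\infty(\mathcal U)}$. It therefore suffices to prove $\liminf\varepsilon_jT_j\ge|b|M/12800$ when $b\ne0$.

*The oracles.* Set $h=100\varepsilon_j/(|b|M)$ and $x=\sin\theta/(8h)$. For $|\zeta|\le r$, consider
$$A_\zeta(\theta)=(z_0-\zeta)I+hZ(x)=\big((z_0-\zeta)I+hZ_0\big)+\tfrac18E\sin\theta.$$
For large $j$, the first summand has norm at most $3/4$. Block encode it by its standard unitary dilation with normalization factor $3/4$. Block encode the second summand with factor $1/4$, using a dilation of $E/2$ and a qubit reflection with corner entry $\sin\theta$.

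Their linear combination is an oracle for $A_\zeta(\theta)$. Its entries are continuous in $\zeta$ and are trigonometric polynomials of degree at most one in $\theta$. The $(u,v)$ entry of the output block, multiplied by $\alpha_j$, is thus a trigonometric polynomial $p_\zeta$ of degree at most $T_j$. Unitarity gives $|p_\zeta|\le\alpha_j$ for all $\theta$.

*The approximation.* For small fixed $\rho$, large $j$ and $|\theta|\le\rho$, the spectrum of $hZ(x)$ lies in $\{|z|\le\rho\}$ and $A_\zeta(\theta)\in\mathcal D_\kappa(\mathcal U)$. Averaging the accuracy guarantee shows that $p=\int\varrho(\zeta)p_\zeta\,d^2\zeta$ satisfies
$$\big|p(\theta)-\langle u|(f_j*\varrho)(A_0(\theta))|v\rangle\big|\le\varepsilon_j\qquad(|\theta|\le\rho).$$

The functions $f_j*\varrho$ converge to $f*\varrho$ in $C^1$ near $z_0$. Shrinking $\rho$ if necessary, the remainder $(f_j*\varrho)(z_0+z)-az-b\bar z$ is $\tau$-Lipschitz on $\{|z|\le\rho\}$ for large $j$, where $\tau=|b|M/(100C_Z)$. Property 2 and $\langle u|E|v\rangle=0$ now give
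$$\big|\langle u|(f_j*\varrho)(A_0(\theta))|v\rangle-ah\langle u|Z_0|v\rangle-bh\,\omega(x)\big|\le C_Z\tau h=\varepsilon_j.\tag{8}$$

Consequently $q_h=(p-ah\langle u|Z_0|v\rangle)/(bhM)$ satisfies the hypotheses of Lemma 6. We obtain $\liminf hT_j\ge1/128$, as required. ∎

**Theorem 3 (Optimal query complexity).** *Let $\mathcal K\subseteq\{|z|\le1/2\}$ be a compact set equal to the closure of its nonempty interior. Let $f$ be $C^1$ near $\mathcal K$, with $\max_{\mathcal K}|\bar\partial f|>0$, and let $\kappa\ge2$.*

*For all $\varepsilon<\varepsilon_0(f,\mathcal K,\kappa)$, the least number of queries needed to block encode $f(A)$ on $\mathcal D_\kappa(\mathcal K)$, with accuracy $\varepsilon$ and normalization factor $5\kappa\max_{\mathcal K}|f|$, is given by (1) with universal constants.*

*Proof.* Multiply $f$ by a smooth cutoff that equals one near $\mathcal K$ and is supported in $\mathcal S$ and in the domain of $f$. Choose $d$ such that $|\bar\partial f|\le2\max_{\mathcal K}|\bar\partial f|$ within distance $d$ of $\mathcal K$. The upper bound is the second claim of Theorem 1 with $\alpha=\kappa\max_{\mathcal K}|f|$, since $w_\kappa=O(\kappa^2\log\kappa)$ for $\kappa\ge2$.

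The lower bound is Theorem 2, with $f_j=f$ and $\mathcal U$ the interior of $\mathcal K$. ∎

## Appendix D. Analysis of the applications

In the first two corollaries, lower bounds refer to normalization factors at most $e^{o(1/\varepsilon)}$.

**Corollary 7 (Dichotomy).** *Let $f$ be continuous on an open set $\mathcal U\subseteq\{|z|<1/2\}$, and fix $\kappa>1$. Consider block encoding $f(A)$ on $\mathcal D_\kappa(\mathcal K)$ for compact $\mathcal K\subset\mathcal U$.*

1. *If $f$ is analytic, $O(\log(1/\varepsilon))$ queries suffice for every $\mathcal K$. Otherwise some $\mathcal K$ requires $\Omega(1/\varepsilon)$ queries.*
2. *$O(1/\varepsilon)$ queries suffice for every $\mathcal K$ if and only if $\bar\partial f$ is locally bounded.*

*Proof.* The analytic case is the known contour method [5]. On a fixed contour in $\mathcal U$ surrounding $\mathcal K$, the resolvent has norm at most $\kappa/\operatorname{dist}(z,\mathcal K)$. QSVT inverts it with $O(\log(1/\varepsilon))$ queries and a fixed normalization factor.

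If $f$ is not analytic, Weyl's lemma shows that $\bar\partial f\ne0$ on some disk whose closure lies in $\mathcal U$. Theorem 2 applies on that disk.

For the second claim, necessity follows from Theorem 2. Sufficiency follows from Theorem 1 after a smooth cutoff. ∎

**Corollary 8 (Windows).** *Let $\mathcal R$ be a nonempty compact subset of the unit disk, and let $0<\delta\le1$. Call a continuous $f:\mathbb C\to[0,1]$ a window if it equals one on $\mathcal R$ and vanishes at distance at least $\delta$ from $\mathcal R$.*

1. *For each fixed $\gamma>0$, some window can be block encoded on $\mathcal D_\kappa(\mathbb C)$ with normalization factor $5\kappa$ and accuracy $\varepsilon$, using*
$$O_\gamma\Big(\frac{\kappa^2\log(5\kappa)}{\delta\varepsilon}+\Big(\frac{\kappa\log(5\kappa)}{\delta}\Big)^{1+\gamma}\Big)$$
*queries.*
2. *Let $\mathcal R=\{|z|\le r\}$ with $0<r<1/2-\delta$, and let $\kappa>1$. If windows $f_\varepsilon$ are block encoded on $\mathcal D_\kappa(\mathbb C)$ to accuracy $\varepsilon$ with $T_\varepsilon$ queries, then*
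$$\liminf_{\varepsilon\to0}\varepsilon T_\varepsilon\ge c_1\kappa^2\log\kappa/(2\delta).$$

*Proof.* For the upper bound, take $f(z)=\max(0,1-\operatorname{dist}(z,\mathcal R)/\delta)$, which has $|\bar\partial f|\le1/(2\delta)$. Apply Theorem 1 with $\alpha=\kappa$.

For the lower bound, choose a sequence realizing the limit inferior. Pass to a subsequence along which the windows converge weak-\* in $L^\infty$ to some $f$. Mollify $f$ at a small scale $t$. The result equals one at the origin, and its $\bar\partial$ derivative is supported in a centered annulus of width $\delta+2t$. The Cauchy–Pompeiu formula at the origin gives
$$1\le2(\delta+2t)\|\bar\partial f\|_\infty.$$
Let $t\to0$ and apply Theorem 2 with $\mathcal U=\{|z|<1/2\}$. ∎

The costs in Section 5.3 follow from Theorem 3. Indeed, $|\bar\partial f|$ equals $1$ for $\bar z$, equals $1/2$ for $\operatorname{Re}z$ and $\operatorname{Im}z$, and equals $t/2$ for $e^{-it\operatorname{Re}z}$.

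**Corollary 9 (State preparation).** *Let $\kappa>1$, let $f$ be $C^1$ on an open set $\mathcal U\subseteq\{|z|<1/2\}$, and let $z_0\in\mathcal U$ satisfy $f(z_0)\ne0$. Suppose that, given a known unit vector $v$, a $T_\varepsilon$-query circuit outputs a state within trace norm $\varepsilon$ of $f(A)v/\|f(A)v\|$ for every $A\in\mathcal D_\kappa(\mathcal U)$ with $f(A)v\ne0$. Then, for a universal $c_2>0$,*
$$\liminf_{\varepsilon\to0}\varepsilon T_\varepsilon\ge c_2\,\kappa^2\log\kappa\,\big|\bar\partial f(z_0)/f(z_0)\big|.$$

*Proof.* Put $a=\partial f(z_0)$ and $b=\bar\partial f(z_0)$, and assume $b\ne0$. Use the oracle for $A=A_0(\theta)$ from Theorem 2, now with $h=150\varepsilon|f(z_0)|/(|b|M)$.

The $(u,v)$ entry $p(\theta)$ of the output density matrix is a trigonometric polynomial of degree at most $2T_\varepsilon$, bounded by one. For $|\theta|\le\rho$, it lies within $\varepsilon$ of
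$$\langle u|f(A)|v\rangle\cdot\frac{\overline{\langle v|f(A)|v\rangle}}{\|f(A)v\|^2}.$$
The first factor is $O(h)$ by property 2. The second tends uniformly to $1/f(z_0)$ as $\rho,h\to0$, because $\|f(A)-f(z_0)I\|\le\kappa\max_\lambda|f(\lambda)-f(z_0)|$ over the eigenvalues $\lambda$.

For small fixed $\rho$, replacing the second factor by $1/f(z_0)$ thus changes the product by at most $\varepsilon$. Linearizing $f$ as in (8) changes it by at most another $\varepsilon$. Hence
$$q_h=\frac{f(z_0)\,p-ah\langle u|Z_0|v\rangle}{bhM}$$
satisfies the hypotheses of Lemma 6, and the claim follows. ∎
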